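# Replacing a Synchronous Social Network Operator: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baccini and Christoff characterised the finite social network models on which one synchronous update of features and links can be replaced by a sequence of asynchronous updates. Their updates are threshold-driven and never remove a feature or a link. In this paper, we give a short, self-contained proof of their theorem. First, we show that their four families of characteristic formulas are instances of one scheme, which needs only one verification. Second, we obtain the possible replacements from the fact that a shortest replacement never repeats its first operator. Third, we give examples showing that the bound in the theorem, as a function of the number of agents, cannot be lowered.

## 1 Introduction

A social network can change through its agents or through its links. In threshold models, an agent acquires a feature once a large enough share of its influencers has it, and two agents become linked once they agree on enough features. The two processes interact, since each alters the data on which the other depends. It can therefore matter whether they run together or in turn.

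Both processes have logical treatments. Baltag, Christoff, Rendsvig and Smets [4] study diffusion on a fixed network. Smets and Velázquez-Quesada [6] interleave diffusion with link change, and Baccini, Christoff and Verbrugge [2] let the two happen simultaneously. A related question about Boolean networks, whether a synchronous transition can be broken into smaller ones, is studied by Noual [5].

The closest work to ours is that of Baccini and Christoff [1], on the *monotonic* setting, where features and links can be gained but not lost. Their main result [1, Theorem 4] gives a formula that holds exactly on the models where one synchronous update can be replaced by asynchronous ones. Their proof uses three lemmas on the shape of a replacing sequence, a proposition whose eight implications are verified separately, and a stabilisation bound quoted from [4]. We know of no shorter earlier proof. The later article [3] also treats replaceability, but we have not been able to compare our argument with its text.

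In this paper, we prove the same theorem, with the same hypotheses, formula and bound, without assuming any earlier result. Two choices remove most of the work. The first is to give links and features a single update rule, which turns the eight implications into one computation. The second is to examine a *shortest* replacing sequence. Its first operator cannot occur again, and this one remark takes the place of the three lemmas. In particular, we never have to trace how two agents became similar.

The underlying fact that a monotonic process cannot recover from overshooting its target is already used in [1, Lemmas 1–3], and the proof of the third lemma there discards ineffective network updates. Our counting argument is the standard one for the termination of threshold diffusion (cf. [4]).

We recall the framework in Section 2. In Section 3, we give a two-agent example of irreplaceability (Theorem 1), list the possible shortest replacements (Theorem 2), and derive the characterisation (Theorem 3). Its whole proof consists of Proposition 1 and Theorem 2. We end by showing that the bound is attained (Proposition 2).

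## 2 Logic of monotonic network changes

The framework is that of [1], in a notation that treats links and features alike. Throughout, $\mathcal A$ and $\mathcal F$ are non-empty finite sets of agents and features.

**Definition 1 (Syntax).** The link atoms, the feature atoms and all atoms form the sets
$$\Phi_\square:=\{N_{ab}:a,b\in\mathcal A\},\qquad \Phi_\triangle:=\{f_a:f\in\mathcal F,\ a\in\mathcal A\},\qquad \Phi_\bigcirc:=\Phi_\square\cup\Phi_\triangle .$$
Formulas are built from atoms by Boolean connectives and the unary operators $\square$ (network update), $\triangle$ (diffusion update) and $\bigcirc$ (synchronous update).

**Definition 2 (Model).** A model $M=\langle\mathcal N,\mathcal V,\omega,\tau\rangle$ consists of a relation $\mathcal N\subseteq\mathcal A\times\mathcal A$, a map $\mathcal V:\mathcal A\to\mathcal P(\mathcal F)$, and rational thresholds $0\le\omega\le1$ and $0<\tau\le1$. The atom $N_{ab}$ is true when $(a,b)\in\mathcal N$, and $f_a$ is true when $f\in\mathcal V(a)$. The *influencers* of $a$ are the members of $N(a):=\{b:(b,a)\in\mathcal N\}$.

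The thresholds never change, so we identify a model with its set of true atoms. Each atom comes with a condition under which an update makes it true.

**Definition 3 (Triggers).** The trigger $t_p$ of an atom $p$ is defined as follows.

- For $p=N_{ab}$, it is the formula $sim^\omega_{ab}$. This holds iff $a$ and $b$ agree on at least $\omega|\mathcal F|$ features, where they agree on a feature if both have it or both lack it.
- For $p=f_a$, it is the formula $f^\tau_{N(a)}$. This holds iff $N(a)\neq\emptyset$ and at least $\tau|N(a)|$ members of $N(a)$ have $f$.

There are finitely many atoms, so both conditions can be written as Boolean formulas. Only their truth conditions matter below.

**Definition 4 (Updates and satisfaction).** For $d\in\{\square,\triangle,\bigcirc\}$, let
$$M_d:=M\cup\{p\in\Phi_d: M\models t_p\}.$$
We set $M\models d\varphi$ iff $M_d\models\varphi$, and interpret Boolean connectives as usual.

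These are exactly the updates of [1, Definitions 3–5]. As there, $a=b$ is allowed, so a network update makes every loop $N_{aa}$ true. Two facts can be read off the definition.

**Observation 1.** *Let $M$ be a model and $d\in\{\square,\triangle\}$.*

1. *The update $d$ removes no atom, and adds atoms from $\Phi_d$ only.*
2. *$M_d$ and $M_\bigcirc$ contain the same atoms from $\Phi_d$.*

## 3 Replaceability of the synchronous operator

We first make precise what it means to replace one synchronous update.

**Definition 5 (Equivalence and replaceability).** For a finite sequence $s$ of operators, $M_s$ is the result of applying them to $M$ from left to right. Thus $M\models s\varphi$ iff $M_s\models\varphi$. We write $d^n$ for $n\ge0$ copies of $d$, and $S_{\{\triangle,\square\}}$ for the set of non-empty finite sequences over $\{\triangle,\square\}$.

Sequences $s$ and $s'$ are *equivalent on $M$* if $M_s=M_{s'}$. A *replacement on $M$* is a member of $S_{\{\triangle,\square\}}$ equivalent to $\bigcirc$ on $M$. If one exists, $\bigcirc$ is *replaceable by $S_{\{\triangle,\square\}}$ on $M$*.

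A replacement need not exist. The example in [1] has three agents and three features, but two agents and one feature suffice.

**Theorem 1** ([1, Theorem 2]). *There is a model on which $\bigcirc$ is not replaceable by $S_{\{\triangle,\square\}}$.*

*Proof.* Take $\mathcal A=\{a,b\}$, $\mathcal F=\{f\}$, $\omega=\tau=1$ and $M=\{N_{ab},f_a\}$. Then $M_\bigcirc=M\cup\{N_{aa},N_{bb},f_b\}$. Let $s\in S_{\{\triangle,\square\}}$.

[Case 1: the first operator is $\square$.] In $M_\square=M\cup\{N_{aa},N_{bb}\}$, the agents disagree on $f$, and only half of the influencers of $b$ have $f$. No further update changes this model, so $f_b\notin M_s$.

[Case 2: the first operator is $\triangle$.] From then on, both agents have $f$. If $s$ contains a $\square$, then $N_{ba}\in M_s$. If it does not, then $N_{aa}\notin M_s$.

In each case, $M_s\ne M_\bigcirc$. ∎

We now turn to the models on which a replacement does exist. One scheme yields all the formulas we need.

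**Definition 6 (Abbreviation $\psi_{de^n}$).** For $\{d,e\}=\{\triangle,\square\}$ and $n\ge0$, let
$$\psi_{de^n}:=\bigwedge_{p\in\Phi_e}\Big(\neg p\to\big(t_p\leftrightarrow\bigvee_{0\le i<n}de^i\,t_p\big)\Big).$$

An empty disjunction is false, so for $n=0$ each conjunct amounts to $p\lor\neg t_p$. Writing out the triggers, we recover the formulas of [1, Definition 11]:
$$\begin{aligned}
\psi_\triangle&\equiv\bigwedge_{a,b}\big(N_{ab}\lor\neg sim^\omega_{ab}\big),\\
\psi_\square&\equiv\bigwedge_{a,f}\big(f_a\lor\neg f^\tau_{N(a)}\big),\\
\psi_{\triangle\square}&\equiv\bigwedge_{a,b}\big(\neg N_{ab}\to(sim^\omega_{ab}\leftrightarrow\triangle sim^\omega_{ab})\big),\\
\psi_{\square\triangle^n}&\equiv\bigwedge_{a,f}\Big(\neg f_a\to\big(f^\tau_{N(a)}\leftrightarrow\bigvee_{0\le i<n}\square\triangle^i f^\tau_{N(a)}\big)\Big).
\end{aligned}$$
The formula $\psi_{\square\triangle^0}$, which occurs in [1, Theorem 4] without a separate definition, is simply $\psi_\square$.

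**Proposition 1** (cf. [1, Proposition 1]). *Let $M$ be a model, $\{d,e\}=\{\triangle,\square\}$ and $n\ge0$. Then $de^n$ is a replacement on $M$ iff $M\models\psi_{de^n}$.*

*Proof.* By Observation 1, both $M_\bigcirc$ and $M_{de^n}$ agree with $M_d$ on $\Phi_d$. Both also contain $M$. Hence they are equal iff they agree on every $p\in\Phi_e\setminus M$. By Definition 4, such an atom lies in $M_\bigcirc$ iff $M\models t_p$, and it lies in $M_{de^n}$ iff $M_{de^i}\models t_p$ for some $0\le i<n$. The formula $\psi_{de^n}$ says that these two conditions coincide for every such $p$. ∎

It remains to determine which sequences have to be tried.

**Theorem 2.** *Let $M$ be a model and let $s$ be a shortest replacement on $M$. Then $s$ is $\triangle$, or $\triangle\square$, or $\square\triangle^n$ with $0\le n<|\mathcal A|$.*

*Proof.* Every step of $s$ after the first adds an atom, since otherwise we could delete that step. Let $d$ be the first operator of $s$, and let $e$ be the other member of $\{\triangle,\square\}$. By Observation 1, an atom added by a later $d$ would belong to
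$$M_s\cap\Phi_d=M_\bigcirc\cap\Phi_d\subseteq M_d,$$
so it would have been present since the first step. Hence $d$ does not occur again, and $s=de^n$ for some $n\ge0$. It remains to bound $n$, and we may assume $n\ge1$.

[Case 1: $e=\square$.] A network update does not affect similarity, so a second one in a row adds nothing. Thus $n=1$.

[Case 2: $e=\triangle$.] Choose a feature $f$ that some agent gains in the last step, and let $X_i$ be the set of agents having $f$ in $M_{\square\triangle^i}$. The network is fixed during the diffusion steps, so $X_{i+1}=\Gamma(X_i)\supseteq X_i$ for a map $\Gamma$ independent of $i$. Moreover, $\Gamma(\emptyset)=\emptyset$ because $\tau>0$. Since $X_{n-1}\ne X_n$, none of $X_0,\dots,X_{n-1}$ is a fixed point of $\Gamma$. Therefore
$$\emptyset\subsetneq X_0\subsetneq X_1\subsetneq\dots\subsetneq X_n\subseteq\mathcal A,$$
and $n<|\mathcal A|$. ∎

All replacements on $M$ are equivalent on $M$, so each is equivalent to one of the listed sequences. This gives [1, Theorem 3]. The characterisation now follows.

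**Theorem 3** ([1, Theorem 4]). *For every model $M$, the operator $\bigcirc$ is replaceable by $S_{\{\triangle,\square\}}$ on $M$ if and only if*
$$M\models\psi_\triangle\lor\psi_\square\lor\psi_{\triangle\square}\lor\bigvee_{0\le n<|\mathcal A|}\psi_{\square\triangle^n}.$$

*Proof.* If a replacement exists, then a shortest one exists. So $\bigcirc$ is replaceable on $M$ iff one of the sequences $s$ listed in Theorem 2 is a replacement. By Proposition 1, this holds iff $M\models\psi_s$ for one of those $s$. ∎

Informally, the first asynchronous update already brings its own half of the model to the target. The only question is whether the other update, repeated alone, brings the other half there too.

The next result is not needed for Theorem 3. It shows that the range of $n$ there cannot be shortened in general.

**Proposition 2.** *For every $k\ge1$, there is a model with $k+1$ agents, $k$ features, $\omega=1$ and $\tau=\frac12$ on which $\psi_{\square\triangle^k}$ is the only true disjunct of the formula in Theorem 3.*

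*Proof.* Let $\mathcal A=\{0,\dots,k\}$ and $\mathcal F=\{f\}\cup\{g^j:1\le j<k\}$. Put $\mathcal V(0)=\{f\}$ and $N(0)=\emptyset$. For $i\ge1$, put
$$\mathcal V(i)=\{g^j:1\le j<i\},\qquad N(i)=\{0,i-1\}.$$
The sets $\mathcal V(i)$ are pairwise distinct, so a network update of $M$ adds exactly the loops. With or without loops, each agent already has every $g^j$ that any of its influencers has, so no $g^j$ spreads on either network. In $M$, at least half of the influencers of each $i\ge1$ have $f$. Hence $M_\bigcirc$ arises from $M$ by adding the loops and giving everyone $f$.

The sequence $\triangle$ is not a replacement, as it adds no loops. Neither is $\triangle\square$: agents $0$ and $1$ have the same features in $M_\triangle$, so it adds the link $(1,0)$, which is absent from $M_\bigcirc$.

In $M_\square$, agent $1$ has the influencers $0,1$, and gains $f$ in the first diffusion step. Each agent $i\ge2$ has the three influencers $0,i-1,i$, and so gains $f$ exactly one step after $i-1$. Thus $\square\triangle^n$ is a replacement iff $n\ge k$. The claim follows from Proposition 1. ∎

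## 4 Conclusion

We have reproved Baccini and Christoff's characterisation of the models on which one monotonic synchronous update is replaceable (Theorem 3). The proof uses one computation (Proposition 1) and one minimality argument (Theorem 2). We have also shown that, for every number of agents from two upwards, some model needs the last disjunct (Proposition 2).

The two extensions first proposed in [1] are not settled by this argument. For $\bigcirc^m$ with $m\ge2$, the first asynchronous step need not finish its half of the model. For updates that can remove features or links, a sequence may overshoot the target and later return to it.

## References

[1] E. Baccini & Z. Christoff (2023): *Comparing Social Network Dynamic Operators*. In: Proceedings of TARK 2023, EPTCS 379, doi:10.4204/EPTCS.379.8, arXiv:2307.05055.

[2] E. Baccini, Z. Christoff & R. Verbrugge (2022): *Opinion Diffusion in Similarity-Driven Networks*. In: Logic and the Foundations of Game and Decision Theory (LOFT 14).

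[3] E. Baccini, Z. Christoff & R. Verbrugge (2024): *Dynamic Logics of Diffusion and Link Changes on Social Networks*. Studia Logica.

[4] A. Baltag, Z. Christoff, R. K. Rendsvig & S. Smets (2019): *Dynamic Epistemic Logics of Diffusion and Prediction in Social Networks*. Studia Logica 107, pp. 489–531.

[5] M. Noual (2011): *Synchronism vs Asynchronism in Boolean Networks*. arXiv:1104.4039.

[6] S. Smets & F. R. Velázquez-Quesada (2020): *A Logical Analysis of the Interplay Between Social Influence and Friendship Selection*. In: Dynamic Logic: New Trends and Applications (DaLí 2019), Lecture Notes in Computer Science, Springer, pp. 71–87.
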